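\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\qed}{\hfill\rule{7pt}{7pt}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\cH}{{\cal H}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cA}{{\cal A}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\acc}{\mathrm{acc}}

\title{Quantum versus Classical Learnability\\ beyond Exact Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Servedio and Gortler showed that a class of concepts over $\{0,1\}^n$ which is
exactly learnable from $Q$ quantum membership queries is exactly learnable from
$O(nQ^3)$ classical ones. This can fail badly if the learner is asked only for
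partial information about the target. We determine how far the equivalence
extends. A \emph{goal} is a single-valued function $f$, with any range, defined
on a concept class. We attach to $f$ a classical parameter $\Delta$, a variant
of the Vapnik--Chervonenkis dimension, and prove bounds on bounded-error query
complexity which match up to factors polynomial in $n$. On every subclass, $Q$
quantum queries can be replaced by $O(n^2(\Delta+n)Q^3)$ classical queries.
Conversely, if $\Delta$ exceeds an absolute constant, then on some subclass
$O(\log^4\Delta)$ quantum queries suffice while $\Omega(\Delta/(n\log^3\Delta))$
classical queries are needed. Thus a sequence of goals either obeys the cubic
bound on all subclasses, up to a poly$(n)$ factor, or has a superpolynomial
quantum speedup on some subclasses. For two-valued goals the same holds with the
cube replaced by a square, and both exponents are optimal. A criterion of this
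kind was previously known for total Boolean functions, with a polynomial gap
between its two sides.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Two general theorems limit the advantage of quantum queries to an unknown
function $c:\{0,1\}^n\to\{0,1\}$. Beals et al.\ \cite{BBCMW} showed that the
advantage is at most polynomial when nothing is promised about $c$, whatever
Boolean property of $c$ is to be decided. Servedio and Gortler \cite{SG} showed
that it is at most polynomial, up to a factor of $n$, when $c$ must be identified
exactly, whatever is promised. Their proof turns $Q$ quantum membership queries
into $O(nQ^3)$ classical ones. A logarithmic factor can be saved with randomness
\cite{ACLPW}, and Arunachalam, Gilani and Mande \cite{AGM} recently showed that
no more can be saved. For exact learning itself, then, the bound is settled.

Its scope is not. In discussing their theorem, Servedio and Gortler point out
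that it covers all concept classes but just one question about the target. For
other questions, a suitable class gives an exponential speedup, as in Simon's
problem \cite{Simon}. At\i c\i\ and Servedio \cite{AS} studied questions which lie
between deciding one bit and learning everything, and gave both positive and
negative results. This leaves a basic problem: \emph{for which questions about the
target are quantum and classical queries polynomially equivalent on every concept
class, and how large can the polynomial be?}

Aaronson and Ben-David \cite{AB} solved this problem for total Boolean functions,
in terms of certificate complexity. Their criterion does not extend to questions
with many answers, such as exact learning, or to questions which already come
with a promise. We give a criterion which covers all of these.

\subsection{The results}

Let $N=2^n$. A \emph{goal} is a function $f$ from a class $C$ of concepts over
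$\{0,1\}^n$ to an arbitrary set of \emph{answers}. The learner has membership
queries to a target $c\in C$ and must output $f(c)$ with probability at least
$2/3$. Exact learning is the goal $f(c)=c$. We write $R(f)$ and $Q(f)$ for the
numbers of randomized and quantum queries needed. Running time is not restricted.

For a set $Y$ of answers and a labeling $z$ of some points, let $f^Y_z$ be the
restriction of $f$ to the concepts which agree with $z$ and whose answer is in
$Y$. For an integer $d\ge1$, a \emph{$d$-witness} for $f$ consists of a set $S$ of
$d$ points and a set $Y$ of at most $d^2$ answers such that
$$
R(f^Y_z)\ge d\qquad\mbox{for every }z\in\{0,1\}^S .
$$
So $S$ is shattered in a strong sense: however it is labeled, choosing from the
short list $Y$ remains classically hard. Let $\Delta(f)$ be the largest $d$ for
which a $d$-witness exists, or $0$ if there is none. This definition makes no
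reference to quantum computation. Our first main theorem says that it
nevertheless measures the largest quantum speedup available for $f$.

\begin{theorem}\label{thm:main}
Let $f$ be a goal on $C$, and let $\Delta=\Delta(f)$.
\begin{enumerate}
\item[(a)] Every $C'\subseteq C$ satisfies
$R(f|_{C'})=O\big(n^2(\Delta+n)\,Q(f|_{C'})^3\big)$. If $f$ has at most $N$
answers, the exponent $3$ can be replaced by $2$.
\item[(b)] If $\Delta$ exceeds an absolute constant, then some $C'\subseteq C$
satisfies
$$
Q(f|_{C'})=O(\log^4\Delta)\qquad\mbox{and}\qquad
R(f|_{C'})=\Omega\Big(\frac{\Delta}{n\log^3\Delta}\Big).
$$
\end{enumerate}
\end{theorem}

Since $\log\Delta\le n$, the largest value of $R/Q^3$ over all subclasses is
$\Delta+1$ up to a poly$(n)$ factor, provided $f$ is not constant. Exact learning
has $\Delta=0$, so part (a) contains the bound of \cite{SG}, with $n^3$ in place
of $n$. We obtain the following answer to the problem above.

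\begin{theorem}\label{thm:dich}
Let $f_n$ be a goal on a class $C_n$ of concepts over $\{0,1\}^n$, for each $n\ge1$.
If $\Delta(f_n)$ is polynomially bounded, then there is a polynomial $p$ such that
$R(f_n|_{C'})\le p(n)\,Q(f_n|_{C'})^3$ for all $n$ and all $C'\subseteq C_n$. For
two-valued goals the exponent is $2$. Otherwise there are subclasses
$C'_n\subseteq C_n$ such that $Q(f_n|_{C'_n})=O(n^4)$ and $R(f_n|_{C'_n})$ is not
polynomially bounded.
\end{theorem}

In particular, if any polynomial relation holds on all subclasses, then a cubic
one does. The exponent $3$ is therefore not special to exact learning. Our last
theorem makes this quantitative without mentioning $\Delta$. It shows that nearly
all of a speedup in excess of the cube can be realized by a subproblem whose
quantum complexity is polylogarithmic.

\begin{theorem}\label{thm:excess}
There is an absolute constant $A$ with the following property. Let $f$ be a
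nonconstant goal on $C$, and suppose that $\Lambda=R(f)/Q(f)^3$ is at least
$An^3$. Then some $C'\subseteq C$ satisfies
$$
Q(f|_{C'})=O(\log^4\Lambda)\qquad\mbox{and}\qquad
R(f|_{C'})=\Omega\Big(\frac{\Lambda}{n^3\log^3\Lambda}\Big).
$$
If $f$ has at most $N$ answers, the same holds with $\Lambda=R(f)/Q(f)^2$.
\end{theorem}

The exponents $3$ and $2$ cannot be lowered in any of these theorems. The bounds
are new even for total Boolean functions. There, \cite{AB} turns an excess
$\Lambda$ over the square into a subproblem of classical complexity about
$\Lambda^{1/12}$, whereas we obtain about $\Lambda$.

\subsection{Organization}

Section \ref{sec:prelim} fixes notation and recalls the facts we use about
queries. In Section \ref{sec:upper} we give a classical simulation for goals
without a witness. In Section \ref{sec:lower} we turn a witness into a subclass
with a large quantum speedup. Section \ref{sec:dich} deduces the three theorems,
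gives examples, and compares the results with earlier work. Proofs of some known
facts are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$, and all implied constants are absolute.

\subsection{Classical Queries}

A \emph{concept} is a function $c:\{0,1\}^n\to\{0,1\}$, and a \emph{membership
query} at $x$ returns $c(x)$ \cite{Angluin}. A \emph{partial assignment} $\alpha$
is a labeling of some of the $N$ points, and $|\alpha|$ is the number of points
labeled. There are at most $(2N+1)^d$ partial assignments with $|\alpha|\le d$.
We write $f_\alpha$ for the restriction of $f$ to the concepts extending $\alpha$,
and $f^Y$ for its restriction to $f^{-1}(Y)$. Let $K(f)$ be the number of answers
which $f$ takes. Constant goals, including the goal on the empty class, have
$R=Q=0$. All other goals have $R,Q\ge1$.

Restricting a goal cannot increase $R$ or $Q$, so it cannot increase $\Delta$.
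Plurality voting reduces the error to any positive constant, at the cost of a
constant factor in queries. By the minimax principle \cite{Yao}, $R(f)\le d$ if and
only if for every distribution on $C$ some decision tree of depth at most $d$
errs with probability at most $1/3$. We identify each leaf of a tree with the
partial assignment which leads to it.

\subsection{Quantum Queries}

A quantum membership query maps $|x,b\rangle$ to $|x,b\oplus c(x)\rangle$. Let
$\cA$ be an algorithm which makes $q\ge1$ such queries. It can be run on any
concept $\hat c$, whether or not $\hat c\in C$. Let $p_{\hat c}$ be the
distribution of the point obtained by stopping this run just before a uniformly
chosen query and measuring the query register. We use the hybrid argument of
Bennett et al.\ \cite{BBBV} in the following form.

\begin{fact}\label{fact:hybrid}
For any concepts $c$ and $\hat c$, the probabilities which $\cA$ gives to any set
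of outputs on $c$ and on $\hat c$ differ by at most
$2q\sqrt{p_{\hat c}(\{x:c(x)\ne\hat c(x)\})}$.
\end{fact}

Servedio and Gortler \cite{SG} proved that a class which is exactly learnable from
$q$ quantum queries has at most $\sum_{i\le2q}\binom Ni\le N^{2q+1}$ members.
Applying this to a class containing one concept for each answer gives the
following.

\begin{fact}\label{fact:range}
Every nonconstant goal satisfies $\log K(f)\le 3nQ(f)$.
\end{fact}

\section{Goals without a Witness}\label{sec:upper}

The classical learner works in two phases. In the first it either simulates the
quantum learner or finds labels which rule out every member of a certain set
$\cE$ of concepts. We choose $\cE$ so that, once it has been ruled out, every short
list of answers is easy. In the second phase the learner uses this to handle all
the answers at once.

\subsection{Simulating or Escaping}

The first phase is a variant of an algorithm of Aaronson and Ben-David
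\cite[Theorem 10]{AB}. It rests on the halving method \cite{Littlestone}.

\begin{lemma}\label{lem:escape}
Let $f$ be a nonconstant goal on $C$, and let $\cE$ be a nonempty set of concepts.
There is a randomized algorithm, making $O(Q(f)^2(1+\log|\cE|))$ queries, which
either outputs an answer or \emph{escapes}. If it escapes, then no member of $\cE$
agrees with the labels it has seen. For every $c\in C$, the probability that it
outputs a wrong answer is at most $1/10$.
\end{lemma}

\begin{proof}
Let $\cA$ compute $f$ with error at most $1/30$ using $q=O(Q(f))$ quantum queries.
Put $\ell=1+\log|\cE|$, $\epsilon=(60q)^{-2}$ and $T=\lceil30\ell/\epsilon\rceil$.
At step $i=1,\dots,T$, consider the members of $\cE$ which agree with all labels
seen so far. If there are none, escape. Otherwise let $\hat c_i$ be their
pointwise majority, and query a point drawn from $p_{\hat c_i}$. If all $T$ steps
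are completed, choose $i$ uniformly and output a sample from the output
distribution of $\cA$ on $\hat c_i$. This takes no further queries.

Let $\epsilon_i=p_{\hat c_i}(\{x:c(x)\ne\hat c_i(x)\})$, with $\epsilon_i=0$ if the
$i$th query is never made. A query at which $c$ and $\hat c_i$ differ removes at
least half of the remaining members of $\cE$. There are at most $\ell$ such
queries, so $\Ex\sum_i\epsilon_i\le\ell$. Hence a uniformly chosen $i$ has
$\epsilon_i>\epsilon$ with probability at most $\ell/(T\epsilon)\le1/30$. When
$\epsilon_i\le\epsilon$, Fact \ref{fact:hybrid} shows that the sample is wrong with
probability at most $1/30+2q\sqrt\epsilon=2/30$.
\end{proof}

\subsection{From Short Lists to All Answers}

An algorithm for $f^Y$ may be tailored to $Y$, so it is not obvious that such
algorithms can be combined. The next lemma shows that they can.

\begin{lemma}\label{lem:lists}
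There is an absolute constant $A_1\ge1$ such that the following holds for all
integers $d\ge1$ and all nonconstant goals $f$. If $R(f^Y)\le d$ for every set $Y$
of at most $A_1dn$ answers, then $R(f)=O(d\log K(f))$.
\end{lemma}

\begin{proof}
Each such $f^Y$ can be computed with error at most $0.02$ using $d'=O(d)$
queries. Let $\mu$ be a distribution on the class under which no answer has
probability greater than $0.9$. We claim that some tree of depth at most $d'$
reaches a leaf which has at least $1/400$ bits of mutual information with the
answer.

Let $\nu$ be the distribution of the answer, and let $\mu_y$ be $\mu$ conditioned
on the answer $y$. For each partial assignment $\alpha$ with $|\alpha|\le d'$ and
$\mu(\alpha)>0$, put
$$
\phi_\alpha(y)=\min\{1,\ \mu_y(\alpha)/\mu(\alpha)\}.
$$
The answers can be split into two groups, each of probability at most $0.9$. To do
so, take as one group a single answer of probability at least $0.1$ if there is
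one, and otherwise collect answers until their total first reaches $0.1$. Now draw
$y_1,\dots,y_r$ independently from $\nu$. By Hoeffding's inequality and a union
bound over the at most $(2N+1)^{d'}$ choices of $\alpha$, there is a sample of size
$r=O(d'n)$ such that
\begin{enumerate}
\item $\frac1r\sum_i\phi_\alpha(y_i)\ge\Ex_\nu\phi_\alpha-0.02$ for every $\alpha$, and
\item each group, and hence each answer, makes up at most a $0.92$ fraction of the
sample.
\end{enumerate}
We choose $A_1$ so that $r\le A_1dn$. Then some tree of depth at most $d'$ errs
with probability at most $0.02$ under $\frac1r\sum_i\mu_{y_i}$. Let $o(\alpha)$ be
its output at the leaf $\alpha$. Summing over the leaves with $\mu(\alpha)>0$, we get
\begin{align*}
0.02&\ \ge\ \sum_\alpha\frac1r\sum_{i:\,y_i\ne o(\alpha)}\mu_{y_i}(\alpha)
\ \ge\ \sum_\alpha\mu(\alpha)\Big(\frac1r\sum_i\phi_\alpha(y_i)-0.92\Big)\\
&\ \ge\ \Ex_{y\sim\nu}\sum_\alpha\min\{\mu(\alpha),\mu_y(\alpha)\}-0.94 .
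\end{align*}
The last sum is one minus the statistical distance between the distributions of
the leaf under $\mu$ and under $\mu_y$. This distance is therefore at least $0.04$
on average. By Pinsker's inequality the mutual information is at least
$2(0.04)^2>1/400$, which proves the claim.

Now fix any prior distribution on the class. If some answer has posterior
probability greater than $0.9$, stop and output it. Otherwise run the tree which
the claim provides for the posterior, and repeat. Each repetition lowers the
entropy of the answer by at least $1/400$ in expectation, and this entropy starts
at no more than $\log K(f)$. So the expected number of repetitions is at most
$400\log K(f)$. Cutting off after $\lceil4000\log K(f)\rceil$ repetitions gives a
tree of depth $O(d\log K(f))$ with error at most $0.2$. The minimax principle
completes the proof.
\end{proof}

\subsection{The Classical Simulation}

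To choose $\cE$, we treat the partial assignments which leave a list hard as a
partial concept class. A family $\cH$ of partial assignments \emph{shatters} $S$ if
every labeling of $S$ is extended by a member of $\cH$. The following lemma is due
to Alon, Hanneke, Holzman and Moran \cite{AHHM}. Their proof is recalled in Appendix
\ref{app:dis}.

\begin{lemma}\label{lem:dis}
If $\cH$ shatters no set of size $d\ge1$, then there is a set of at most
$N^{dn+1}$ concepts which contains an extension of every member of $\cH$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $f$ be a nonconstant goal which has no $d$-witness, for some integer
$d\ge A_1n$. Then
$$
R(f)=O\big(dn\,(n+\log K(f))\,Q(f)^2\big).
$$
In particular $R(f)=O(dn^2Q(f)^3)$, and $R(f)=O(dn^2Q(f)^2)$ if $K(f)\le N$.
\end{theorem}

\begin{proof}
Write $K=K(f)$. Call a set $Y$ of answers of $f$ \emph{short} if $|Y|\le A_1dn$, and
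note that then $|Y|\le d^2$. For each short $Y$ let
$$
\cH_Y=\{\alpha: R(f^Y_\alpha)\ge d\}.
$$
Suppose that $\cH_Y$ shatters a set $S$ of size $d$. Then each $z\in\{0,1\}^S$ has
an extension $\alpha\in\cH_Y$, and $R(f^Y_z)\ge R(f^Y_\alpha)\ge d$. This makes
$(S,Y)$ a $d$-witness, contrary to assumption. So Lemma \ref{lem:dis} applies to
every $\cH_Y$. Let $\cE$ be the union of the resulting sets, together with one
arbitrary concept. There are at most $(K+1)^{A_1dn}$ short sets, so
$\log|\cE|=O(dn(n+\log K))$.

Run the algorithm of Lemma \ref{lem:escape} with this $\cE$, and accept its answer
if it gives one. Suppose that it escapes, having seen the labels $\alpha$. No member
of $\cE$ extends $\alpha$, so $\alpha$ lies in no $\cH_Y$. In other words,
$R(f^Y_\alpha)<d$ for every short $Y$. By Lemma \ref{lem:lists} we can now compute
$f_\alpha$ with error at most $1/10$ using $O(d\log K)$ more queries. The total
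error is at most $1/5$. The last sentence of the theorem follows from Fact
\ref{fact:range}.
\end{proof}

\section{Goals with a Witness}\label{sec:lower}

Given a witness $(S,Y)$, we will keep only those concepts whose labels on $S$
encode their own answer. The code must be easy for a quantum learner to read. It
must also be useless to a classical learner, who may query points outside $S$,
where the labels can depend in any way on the labels in $S$ and on the answer. We
first build the code, and then protect it with a key.

\subsection{Mixing with Pinned Phases}

Let $m$ be a sufficiently large power of two. Let $\sph$ be the unit sphere of
$\mathbb C^m$, and let $H$ be the Hadamard matrix, with entries $\pm m^{-1/2}$.
Write $p(\epsilon)$ for the uniform measure of the set of points of $\sph$ within
Euclidean distance $\epsilon$ of a given point. The following standard facts are
proved in Appendix \ref{app:sphere}. Part (c) is a form of Kashin's splitting
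\cite{Kashin}.

\begin{fact}\label{fact:sphere}
\begin{enumerate}
\item[(a)] For $v\in\sph$, uniform $w\in\sph$ and $0\le\epsilon\le1$, we have
$\Pr[|v^*w|>\epsilon]=(1-\epsilon^2)^{m-1}$.
\item[(b)] For $0<\theta,\epsilon\le1$, we have
$p(\theta\epsilon)\ge\theta^{2m-1}p(\epsilon)$.
\item[(c)] There are an absolute constant $\kappa\in(0,1/2)$ and a unitary $m\times m$
matrix $U$ such that, with $t=\lfloor\kappa m\rfloor$, every submatrix of $U$ with
at most $t$ rows and at most $t$ columns has operator norm at most $1/20$.
\end{enumerate}
\end{fact}

Fix such $U$ and $t$. A \emph{round} is a matrix $W=D_3HD_2UD_1$, where the $D_i$ are
diagonal unitaries. In a \emph{pinned round}, at most $t$ diagonal entries of each
$D_i$ have prescribed values, and all the other diagonal entries are independent and
uniform on the unit circle. The pinned entries stand for what a classical algorithm
has read. We show that they do not prevent mixing. Contractive couplings of this
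general kind have been used for Kac's walk \cite{Oliveira} and its parallel version
\cite{LQSYZ}.

\begin{lemma}\label{lem:contract}
Let $v,w\in\sph$ satisfy $\|v-w\|\le\sqrt3$. Every pinned round has a coupling
$(W,W')$ of two copies such that $\|Wv-W'w\|\le\|v-w\|$ always, and
$$
\Ex\|Wv-W'w\|^2\le(1-10^{-5})\|v-w\|^2 .
$$
\end{lemma}

\begin{proof}
Assume $v\ne w$. Write $w=\tau v+\delta$ with $\tau=\re v^*w\ge-1/2$. Then
$v^*\delta$ is purely imaginary, and
\begin{equation}\label{eq:delta}
\|\delta\|^2=(1-\tau)(1+\tau)\ge\|v-w\|^2/4 .
\end{equation}
The two copies will share $D_1$ and $D_2$. We treat the three diagonal matrices in
turn.

\emph{Step 1: $UD_1$ moves the mass off the pinned entries of $D_2$.}
For any vector $\xi$ and any set $I$ of at most $t$ coordinates,
\begin{equation}\label{eq:spread}
\Ex\|(UD_1\xi)_I\|^2\le\|\xi\|^2/400 .
\end{equation}
Indeed, the cross terms involving an unpinned entry of $D_1$ have mean zero. Fact
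\ref{fact:sphere}(c) then applies to the pinned part of $\xi$ as a whole and to each
unpinned coordinate separately.

Put $v'=UD_1v$ and $\delta'=UD_1\delta$. Each $v'_j$ is a constant plus a linear
combination of independent uniform phases. Expanding the fourth power gives
$\Ex|v'_j|^4\le2(\Ex|v'_j|^2)^2$. By \eqref{eq:spread} with $I=\{j\}$, the sum of these
bounds over $j$ is at most $2/400$. Hence
$\Ex\|v'\|_\infty^2\le\sqrt{2/400}<0.071$.

Let $\Gamma=v'\delta'^*-\delta'v'^*$. Since $v'^*\delta'=v^*\delta$ is purely imaginary,
$$
\sum_{j,l}|\Gamma_{jl}|^2=2\|\delta\|^2-2\,\re\big((v^*\delta)^2\big)\ge2\|\delta\|^2 .
$$
Let $I$ be the set of pinned entries of $D_2$. Call $(j,l)$ \emph{free} if $j\ne l$ and
$j,l\notin I$. The set of other pairs is symmetric, so its contribution to the sum
above is at most
$$
4\sum_{(j,l)\ {\rm not\ free}}|v'_j|^2|\delta'_l|^2\ \le\
4\big(\|v'_I\|^2\|\delta\|^2+\|\delta'_I\|^2+\|v'\|_\infty^2\|\delta\|^2\big).
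$$
This has expectation at most $4(0.005+0.071)\|\delta\|^2<\|\delta\|^2/2$. So with
probability at least $1/2$ over $D_1$,
\begin{equation}\label{eq:free}
\sum_{(j,l)\ {\rm free}}|\Gamma_{jl}|^2\ge\|\delta\|^2 .
\end{equation}

\emph{Step 2: $HD_2$ turns this mass into phase differences.}
Put $x=HD_2UD_1v$, $x'=HD_2UD_1w$ and $Z_r=x_r\overline{x'_r}$. Fix an index $r$ and a
$D_1$ satisfying \eqref{eq:free}. With $\omega_j=\sqrt m\,H_{rj}(D_2)_{jj}$, we have
$$
P:=2m\,\im Z_r=-\mathrm i\sum_{j,l}\Gamma_{jl}\,\omega_j\overline{\omega_l}.
$$
The $\omega_j$ with $j\notin I$ are independent uniform phases. The monomials $1$,
$\omega_j$, $\overline{\omega_j}$ and $\omega_j\overline{\omega_l}$ ($j\ne l$) in these
variables are orthonormal, so \eqref{eq:free} gives $\Ex P^2\ge\|\delta\|^2$.

Write $P=\sum_JP_J$, where $J$ ranges over the sets of at most two unpinned indices
and $P_J$ collects the monomials in exactly those variables. Each $P_J$ is a real
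constant or the sum of two conjugate terms, so $P_J^2\le2\Ex P_J^2$ pointwise.
Multiplying the unpinned $\omega_j$ by independent uniform signs preserves their
distribution, and multiplies $P_J$ by the product of the signs in $J$. Bonami's
inequality \cite[Section 9.1]{OD} says that a real polynomial of degree at most two in
uniform signs has fourth moment at most $81$ times its squared second moment.
Applying it to these signs gives
$$
\Ex P^4\le81\,\Ex\Big(\sum_JP_J^2\Big)^2\le324\,(\Ex P^2)^2 .
$$
By H\"older's inequality,
$\Ex|P|\ge(\Ex P^2)^{3/2}/(\Ex P^4)^{1/2}\ge\|\delta\|/18$. Thus
\begin{equation}\label{eq:im}
\Ex\big[\,|\im Z_r|\ \big|\ D_1\big]\ge\|\delta\|/(36m).
\end{equation}

\emph{Step 3: $D_3$ removes the phase differences.}
Obtain $D'_3$ from $D_3$ by multiplying each unpinned entry $r$ by
$e^{\mathrm i\arg Z_r}$, with $\arg0=0$, and let $W'=D'_3HD_2UD_1$. Given $D_1$ and
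$D_2$, the matrix $D'_3$ has the same distribution as $D_3$, so this is a coupling. In
an unpinned coordinate the squared difference drops from $|x_r-x'_r|^2$ to
$(|x_r|-|x'_r|)^2$. In a pinned coordinate it is unchanged. With sums running over the
unpinned $r$, the total decrease is
$$
\Theta=2\sum_r(|Z_r|-\re Z_r)\ge0 .
$$
We have $(\im Z_r)^2\le2|Z_r|(|Z_r|-\re Z_r)$ and $\sum_r|Z_r|\le1$. By the
Cauchy--Schwarz inequality, $\Theta\ge(\sum_r|\im Z_r|)^2$. At least $m/2$ coordinates are
unpinned, so \eqref{eq:im} gives $\Ex[\Theta\mid D_1]\ge\|\delta\|^2/72^2$ whenever
\eqref{eq:free} holds. By \eqref{eq:delta},
$\Ex\Theta\ge\|v-w\|^2/(8\cdot72^2)\ge10^{-5}\|v-w\|^2$.
\end{proof}

\subsection{A Code Which Only Quantum Queries Can Read}

We need a partial Boolean function under either value of which no small partial
assignment is noticeably less likely than it is under the uniform distribution.
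Aaronson \cite{Aaronson} proved a multiplicative estimate of this kind for
Forrelation, for a smaller range of sizes. Our function is a relative of
many-fold Forrelation \cite{AA}, for which strong decision tree lower bounds are
known (\cite{BS}; see also \cite{SSW}). We need the multiplicative estimate for
nearly linear sizes, so we give a direct proof.

\begin{lemma}\label{lem:code}
For every sufficiently large power of two $m$, there is a partial Boolean function $g$
on $M=\Theta(m\log^2m)$ bits, taking both values, with the following properties.
\begin{enumerate}
\item[(a)] $O(\log^2m)$ quantum queries compute $g$ with error at most $m^{-2}$.
\item[(b)] Let $\lambda_y$ be uniform on $g^{-1}(y)$, for $y\in\{0,1\}$. Every partial
assignment $\beta$ to at most $t$ of the bits satisfies
$\lambda_y(\beta)\ge(1-6/m)\,2^{-|\beta|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=\lceil10^6\ln m\rceil$. An input $u$ lists the diagonal entries of $2L$ rounds.
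Each entry is an $m^5$th root of unity, written with $5\log m$ bits, so
$M=30Lm\log m$. Let $V_u$ be the product of the first $L$ rounds and $V'_u$ the product of
the last $L$. For vectors $v_0,v_1\in\sph$ to be chosen below, put
$$
g(u)=y\quad\Longleftrightarrow\quad\|V_uv_0-(-1)^yV'_uv_1\|\le1/m .
$$
For (a), prepare $(|0\rangle V_uv_0+|1\rangle V'_uv_1)/\sqrt2$ and measure the first qubit
in the Hadamard basis. Each of the $6L$ diagonal matrices takes $O(\log m)$ queries. The
outcome differs from $g(u)$ with probability at most $1/(4m^2)$.

For (b), let $u$ be uniform subject to $\beta$, and condition also on the remaining bits
of every entry which $\beta$ touches. The rounds are then distributed as independent
pinned rounds whose phases have been rounded down to $m^5$th roots of unity.

Consider the first $L$ rounds before rounding. Start one trajectory at $v_0$ and another
at a uniform $w\in\sph$. By Fact \ref{fact:sphere}(a), $\|v_0-w\|\le\sqrt3$ except with
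probability at most $(3/4)^{m-1}$. If this inequality holds, couple the trajectories
round by round using Lemma \ref{lem:contract}. If not, apply the same rounds to both.
Each round applied to the second trajectory has its correct distribution given the
past, so it is independent of the current point of that trajectory. Hence the endpoint
$\tilde v$ of the second trajectory is uniform on $\sph$. The expected squared distance
between the endpoints is at most $3m^{-10}+4(3/4)^{m-1}\le4m^{-10}$. Rounding moves the
first endpoint by at most $6\pi Lm^{-5}\le m^{-4}/2$. By Markov's inequality,
$$
\Pr\big[\|V_uv_0-\tilde v\|>m^{-4}\big]\le16m^{-2}\le1/m .
$$
Independently, couple $V'_uv_1$ with a uniform $\tilde v'$ in the same way.

Let $\epsilon=1/m-2m^{-4}$, and consider the event
$\|\tilde v-(-1)^y\tilde v'\|\le\epsilon$. It has probability $p(\epsilon)$ even when we
condition on the entire outcome of either one of the two couplings, since the other
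endpoint is still uniform. So with probability at least $(1-2/m)p(\epsilon)$ this event
occurs and both couplings succeed, in which case $g(u)=y$. (Meeting in the middle like
this is the device of Aldous and Diaconis \cite{AD} for bounding separation distance.)
By Fact \ref{fact:sphere}(b), $p(\epsilon)\ge(1-4m^{-2})p(1/m)$. Averaging over the extra
conditioning, we obtain
\begin{equation}\label{eq:minor}
\Pr[g(u)=y\mid\beta]\ge(1-3/m)\,p(1/m)
\end{equation}
for uniform $u$. This holds for all $v_0$, $v_1$, $y$ and all $\beta$ with $|\beta|\le t$.

Finally, fix any $v_0$. The average of $\Pr[g(u)=0]+\Pr[g(u)=1]$ over a uniform $v_1$ is
exactly $2p(1/m)$. Fix a $v_1$ for which the sum is at most this average. By
\eqref{eq:minor} with $\beta$ empty, each of the two terms is positive and at most
$(1+3/m)p(1/m)$. Part (b) now follows from \eqref{eq:minor} and Bayes' rule.
\end{proof}

\subsection{Hiding the Answer in the Witness}

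Following Aaronson and Ben-David \cite{AB}, we control queries outside $S$ by an argument
from communication complexity. Let $z$ and $s$ each consist of $\ell$ blocks of
$b=\lceil100\log\ell\rceil$ bits. Let $G(z,s)\in\{0,1\}^\ell$ list the inner products
modulo $2$ of corresponding blocks. A \emph{rectangle} is a product of a set of $z$'s and
a set of $s$'s. For a given rectangle, let $\acc(u)$ be the fraction of $G^{-1}(u)$ which
it contains. We use the Junta Theorem of G\"o\"os, Lovett, Meka, Watson and Zuckerman
\cite{GLMWZ}.

\begin{fact}\label{fact:junta}
There is an absolute constant $\kappa'>0$ such that the following holds for all
sufficiently large $\ell$, all $t\ge1$ and all rectangles. Some nonnegative linear
combination $h$ of conjunctions of at most $t$ literals satisfies
$$
|\acc(u)-h(u)|\le2^{-\kappa'b}h(u)+2^{-\kappa'tb}\qquad\mbox{for all }u\in\{0,1\}^\ell .
$$
\end{fact}

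\begin{theorem}\label{thm:lower}
There is an absolute constant $d_0$ such that, if a goal $f$ on $C$ has a $d$-witness
with $d\ge d_0$, then some $C'\subseteq C$ satisfies $Q(f|_{C'})=O(\log^4d)$ and
$R(f|_{C'})=\Omega(d/(n\log^3d))$.
\end{theorem}

\begin{proof}
Let $(S,Y)$ be the witness, and identify $Y$ with a subset of $\{0,1\}^k$, where
$k=\lceil2\log d\rceil$. For a power of two $m$, take $g$ and $M$ from Lemma
\ref{lem:code}, and put $\ell=kM$ and $b=\lceil100\log\ell\rceil$. Choose the largest $m$
for which $\ell b\le d$. Then
$$
m=\Theta(d/\log^4d),\qquad b=\Theta(\log d),\qquad tb=\Theta(d/\log^3d).
$$
Discard points of $S$ until $|S|=\ell b$. We still have $R(f^Y_z)\ge d$ for every
$z\in\{0,1\}^S$. Below, $o(1)$ refers to $d\to\infty$.

\emph{The subclasses.}
Split $u\in\{0,1\}^\ell$ into $k$ inputs to $g$, and let $g^k(u)\in\{0,1\}^k$ list their
values when all are defined. For each \emph{key} $s\in\{0,1\}^S$, let
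$$
C_s=\big\{c\in f^{-1}(Y):\ g^k(G(c|_S,s))=f(c)\big\}.
$$
Once $s$ is fixed, a query to $G(c|_S,s)$ costs $O(b)$ queries to $c$. By Lemma
\ref{lem:code}(a) and a union bound, $Q(f|_{C_s})=O(kb\log^2m)=O(\log^4d)$ for every $s$.
We will show that some $C_s$ is classically hard.

\emph{An inequality for rectangles.}
For $y\in Y$, let $\lambda_y=\lambda_{y_1}\times\cdots\times\lambda_{y_k}$ and
$\pi_y(u)=2^\ell\lambda_y(u)$. Put $\eta=2^{-\kappa'tb}$. We claim that for every function
$a:\{0,1\}^S\to[0,1]$ and every set $B$ of keys,
\begin{equation}\label{eq:rect}
\Ex\big[a(z)\,1_B(s)\,\pi_y(G(z,s))\big]\ \ge\ \tfrac12\,\Ex\big[a(z)\,1_B(s)\big]-2\eta ,
\end{equation}
where $z$ and $s$ are independent and uniform.

Since $a$ is an average of indicator functions, we may assume that $a(z)1_B(s)$ is the
indicator of a rectangle. Each $u$ has $\Pr[G(z,s)=u]=(1\pm o(1))2^{-\ell}$, because
$\ell2^{-b}=o(1)$. So the two expectations in \eqref{eq:rect} are within factors
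$1\pm o(1)$ of $\Ex_{\lambda_y}\acc$ and $\Ex_{\rm unif}\acc$ respectively. Let $h$ be given
by Fact \ref{fact:junta}. Lemma \ref{lem:code}(b), applied to each of the $k$ factors, gives
$\Ex_{\lambda_y}h\ge(1-6k/m)\Ex_{\rm unif}h$. Therefore
$$
\Ex_{\lambda_y}\acc\ \ge\ (1-o(1))\,\Ex_{\rm unif}h-\eta\ \ge\
(1-o(1))\,\Ex_{\rm unif}\acc-2\eta ,
$$
and \eqref{eq:rect} follows.

\emph{Two experiments.}
For each $z\in\{0,1\}^S$, the minimax principle gives a distribution $\mu_z$ on the domain
of $f^Y_z$ under which every tree of depth less than $d$ errs with probability greater than
$1/3$. Both experiments begin by drawing $z$ uniformly and $c$ from $\mu_z$. Both abort if
$z$ has an all-zero block, which happens with probability $o(1)$. Otherwise they draw a
key.
\begin{itemize}
\item In the \emph{independent} experiment, $s$ is uniform.
\item In the \emph{planted} experiment, $s$ has probability $2^{-|S|}\pi_{f(c)}(G(z,s))$.
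\end{itemize}
The planted probabilities sum to one, since $G(z,s)$ is uniform when $s$ is uniform and
$z$ has no zero block. A planted key always satisfies $c\in C_s$.

Let $T$ be least such that every $f|_{C_s}$ can be computed with error at most $1/10$ using
$T$ randomized queries. Then $T=O(\max_sR(f|_{C_s}))$, so it suffices to bound $T$ from
below, and we may assume $T<d$. By averaging, we can fix for each $s$ a tree ${\cal T}_s$ of
depth at most $T$, with outputs in $Y$, which errs with probability at most $1/10$ in the
planted experiment conditioned on the key $s$. (For keys which never occur, any such tree
will do.)

Say that an experiment \emph{fails} if it does not abort and ${\cal T}_s(c)\ne f(c)$. The
planted experiment fails with probability at most $1/10$. By the choice of the $\mu_z$, the
independent experiment fails with probability at least $1/3-o(1)\ge3/10$.

\emph{Comparing the experiments.}
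Classify failures by the triple $(\alpha,y',y)$ consisting of the leaf reached, its output
$y'$, and the correct answer $y\ne y'$. There are at most $(2N+1)^Td^4$ triples. For a given
triple, let $B$ be the set of keys $s$ for which ${\cal T}_s$ has the leaf $\alpha$ with
output $y'$. Let $a(z)=0$ if $z$ has a zero block, and otherwise let
$$
a(z)=\Pr_{c\sim\mu_z}\big[c\mbox{ extends }\alpha\mbox{ and }f(c)=y\big].
$$
A failure of this type has probability $\Ex[a(z)1_B(s)]$ in the independent experiment. In
the planted experiment its probability is the left side of \eqref{eq:rect}. Summing
\eqref{eq:rect} over all triples gives
$$
\frac1{10}\ \ge\ \frac3{20}-2\eta\,(2N+1)^Td^4 .
$$
Hence $T\log(2N+1)\ge\kappa'tb-4\log d-6=\Omega(d/\log^3d)$, as required.
\end{proof}

\section{The Speedup Is at Most Cubic or Superpolynomial}\label{sec:dich}

\subsection{Proofs of the Main Theorems}

\noindent{\bf Proof of Theorem \ref{thm:main}:}
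For (a), we may assume that $f|_{C'}$ is not constant. Let
$d=\max\{\Delta+1,\lceil A_1n\rceil\}$. Then $f$ has no $d$-witness, so neither does
$f|_{C'}$, and Theorem \ref{thm:upper} applies. Part (b) is Theorem \ref{thm:lower} with
$d=\Delta$.
\qed\medskip

\noindent{\bf Proof of Theorem \ref{thm:dich}:}
The first case follows from Theorem \ref{thm:main}(a). In the second case we use Theorem
\ref{thm:main}(b) for each $n$ to which it applies, and take $C'_n$ empty for the other $n$.
Since $\log\Delta(f_n)\le n$, the subclasses from part (b) have $Q=O(n^4)$ and
$R=\Omega(\Delta(f_n)/n^4)$.
\qed\medskip

\noindent{\bf Proof of Theorem \ref{thm:excess}:}
By Theorem \ref{thm:upper} there is a constant $A_2\ge1$ such that, for either definition of
$\Lambda$, the absence of a $d$-witness with $d\ge A_1n$ implies $\Lambda\le A_2dn^2$. Let
$d=\lfloor\Lambda/(2A_2n^2)\rfloor$. If $A$ is large enough, then $d\ge\max\{A_1n,d_0\}$. Since
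$\Lambda>A_2dn^2$, a $d$-witness exists. Now apply Theorem \ref{thm:lower}.
\qed

\subsection{Discussion}

\paragraph{The exponents are optimal.}
For exact learning, a $d$-witness would need at least two concepts for each of $2^d$
labelings, all from a list of $d^2$ concepts. This is impossible, so $\Delta=0$. Arunachalam,
Gilani and Mande \cite{AGM} construct classes with $Q=\Theta(q)$, $R=\Omega(q^3)$ and
$N=\Theta(q^{14})$, for arbitrarily large $q$. Hence the cube cannot be replaced by a smaller
power in Theorem \ref{thm:main}(a) or Theorem \ref{thm:dich}. The same is true of Theorem
\ref{thm:excess}, because no subclass of these classes has a superpolynomial speedup.

For two-valued goals, take the OR of all the labels. It has $\Delta=0$, since the all-ones
labeling of any nonempty set fixes the answer. It also has $R=\Omega(N)$ and $Q=O(\sqrt N)$
\cite{Grover}. So the square is optimal in the same way.

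\paragraph{How much may the learner leave out?}
Fix a set $S_0$ of $v\le N/2$ points, and ask the learner for the labels of all the other
points, with no promise on the target. Each answer is shared by $2^v$ concepts, so a
$d$-witness has $2^d\le d^22^v$, and $\Delta=O(v+1)$. For large $v$, take any
$d=\lfloor v/10\rfloor$ points of $S_0$, together with $v$ answers which each have a single
positive label. A tree of depth less than $d$ can identify at most $d$ of these answers, so
this is a $d$-witness. Thus $\Delta=\Theta(v)$. By Theorem \ref{thm:dich}, the equivalence of
\cite{SG} survives this relaxation exactly when $v$ is polynomial in $n$.

\paragraph{Comparison with earlier criteria.}
The closest earlier result is that of Aaronson and Ben-David \cite{AB}. For a total Boolean
function, let $h$ be the largest number such that at least $2^h$ inputs have certificate
complexity at least $h$. They prove that every restriction has $R=O(h^2Q^2)$, and that some
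restriction has $Q=O(\log^2h)$ and $R=\Omega(h^{1/6}/n^{13/6})$. Their quantum bound is smaller
than ours by logarithmic factors, and their exponent $1/6$ can be raised by substituting later
communication lower bounds. Our two bounds, however, meet up to poly$(n)$ factors, and they
need neither totality nor a Boolean range. Other conditions which exclude large speedups for
partial functions appear in \cite{BenDavid,HKMP}.

Certificates fail in both directions for general goals. In exact learning of the class of all
concepts, every certificate has size $N$, yet $\Delta=0$. Next, suppose that the first half of
the domain is promised to contain exactly one positive point, and that the goal is to say which
quarter of the domain contains it. Every input has a certificate of size one. But any
$\lfloor N/20\rfloor$ points of the second half, with both answers, form a witness. So this goal
has a subclass with $Q=O(n^4)$ and $R=\Omega(N/n^4)$.

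It is also not enough for a goal to be hard and for each answer to come from a class of large
VC dimension. For even $n$, divide the domain into $\sqrt N$ equal blocks, promise that exactly
one block contains positive points, and ask for the parity of its index. Then
$R=\Omega(\sqrt N)$, and the concepts with either answer shatter $\sqrt N-1$ points. Yet
$\Delta=0$, for the same reason as for OR. What matters is that the hardness survives every
labeling of the shattered set.

\section{Conclusion and Future Directions}

The equivalence of quantum and classical membership queries holds for a sequence of goals, on
all of its subclasses, precisely when $\Delta$ is polynomially bounded. When it holds, it holds
with the exponent that Servedio and Gortler obtained for exact learning.

Three questions remain. First, we have not tried to optimize the powers of $n$. Second, the
dependence on $\Delta$ and the dependence on $Q$ in Theorem \ref{thm:main}(a) are each optimal,
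but we do not know whether their product is needed. Can $\Delta Q^3$ be replaced by
$Q^3+\Delta Q^2$, up to poly$(n)$ factors? Third, our goals are single-valued. It would be
interesting to have a similar criterion for tasks in which many hypotheses are acceptable, such
as approximate and agnostic learning.

\appendix

\section{Proof of Lemma \ref{lem:dis}}\label{app:dis}

For a family $\cG$ of partial assignments, let $\sigma(\cG)$ be the number of sets it shatters.
Let $\cG_{x,b}$ consist of the members which give the point $x$ the label $b$. A set shattered by
$\cG_{x,0}$ or $\cG_{x,1}$ omits $x$ and is shattered by $\cG$. If it is shattered by both, then
its union with $\{x\}$ is shattered by $\cG$ too. Hence
$$
\sigma(\cG)\ge\sigma(\cG_{x,0})+\sigma(\cG_{x,1}).
$$

For each set $I$ of points, define a concept $e_I$ as follows. Start with $\cG=\cH$, and visit
the points in a fixed order. At $x$, let $b$ maximize $\sigma(\cG_{x,b})$, with ties broken toward
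$0$. If $x\notin I$, set $e_I(x)=b$. If $x\in I$, set $e_I(x)=1-b$ and replace $\cG$ by
$\cG_{x,1-b}$. Each replacement at least halves $\sigma(\cG)$.

Given $\alpha\in\cH$, run this procedure, putting $x$ into $I$ exactly when $\alpha$ gives $x$ the
label $1-b$. Then $e_I$ extends $\alpha$. Also $\alpha$ stays in $\cG$ throughout, so
$\sigma(\cG)\ge1$. Initially $\sigma(\cH)\le\sum_{i<d}\binom Ni\le N^d$, and so $|I|\le dn$. There
are at most $N^{dn+1}$ sets $I$ of this size.
\qed

\section{Proof of Fact \ref{fact:sphere}}\label{app:sphere}

Part (a) holds because $|v^*w|^2$ has the beta distribution with parameters $1$ and $m-1$.

For (b), the distance $\rho$ from a fixed point to a uniform point of $\sph$ has density
proportional to $\rho^{2m-2}(1-\rho^2/4)^{m-3/2}$ on $[0,2]$. In the integral for
$p(\theta\epsilon)$, replace $\rho$ by $\theta\rho$. This produces the factor $\theta^{2m-1}$, and
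it can only increase the factor $(1-\rho^2/4)^{m-3/2}$.

For (c), let $U$ be Haar distributed. For each set of $t$ coordinates, fix a $1/4$-net of the unit
vectors supported on it, of size at most $9^{2t}$. The norm of a $t\times t$ submatrix is at most
twice the maximum of $|x^*Uy|$ over $x$ and $y$ in the corresponding nets. By (a), the probability
that $|x^*Uy|>1/40$ for some pair of net points is at most
$$
\binom mt^2\,9^{4t}\,(1-1/1600)^{m-1}\ \le\ (81e/\kappa)^{2\kappa m}\,(1-1/1600)^{m-1}.
$$
This is less than $1$ when $\kappa$ is a small enough constant and $m$ is large. Smaller
submatrices are contained in $t\times t$ ones, so their norms are no larger.
\qed

\begin{thebibliography}{99}
\begin{small}

\bibitem{Aaronson} S. Aaronson. BQP and the polynomial hierarchy, {\em in} ``Proc. 42nd ACM
Symp. on Theory of Computing'' (2010).

\bibitem{AA} S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates
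quantum from classical computing, {\em SIAM J. Comput.} {\bf 47}(3) (2018).

\bibitem{AB} S. Aaronson and S. Ben-David. Sculpting quantum speedups, {\em in} ``Proc. 31st
Conf. on Computational Complexity'' (2016). arXiv:1512.04016.

\bibitem{AD} D. Aldous and P. Diaconis. Strong uniform times and finite random walks,
{\em Adv. Appl. Math.} {\bf 8} (1987).

\bibitem{AHHM} N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of
partial concept classes, {\em in} ``Proc. 62nd IEEE Symp. on Found. of Comp. Sci.'' (2021).
arXiv:2107.08444.

\bibitem{Angluin} D. Angluin. Queries and concept learning, {\em Machine Learning} {\bf 2}
(1988).

\bibitem{ACLPW} S. Arunachalam, S. Chakraborty, T. Lee, M. Paraashar and R. de Wolf. Two new
results about quantum exact learning, {\em Quantum} {\bf 5} (2021). arXiv:1810.00481.

\bibitem{AGM} S. Arunachalam, A. S. Gilani and N. S. Mande. Optimal quantum-classical
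separations for exact learning. arXiv:2609.38073 (2026).

\bibitem{AS} A. At\i c\i\ and R. Servedio. Improved bounds on quantum learning algorithms,
{\em Quantum Information Processing} {\bf 4}(5) (2005). quant-ph/0411140.

\bibitem{BS} N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical
query complexity, {\em in} ``Proc. 53rd ACM Symp. on Theory of Computing'' (2021).

\bibitem{BBCMW} R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds
by polynomials, {\em J. ACM} {\bf 48}(4) (2001).

\bibitem{BenDavid} S. Ben-David. The structure of promises in quantum speedups.
arXiv:1409.3323 (2014).

\bibitem{BBBV} C. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses
of quantum computing, {\em SIAM J. Comput.} {\bf 26}(5) (1997).

\bibitem{GLMWZ} M. G\"o\"os, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are
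nonnegative juntas, {\em SIAM J. Comput.} {\bf 45}(5) (2016), 1835--1869.

\bibitem{Grover} L. K. Grover. A fast quantum mechanical algorithm for database search,
{\em in} ``Proc. 28th ACM Symp. on Theory of Computing'' (1996).

\bibitem{HKMP} T. Huffstutler, U. Kapshikar, D. Miloschewsky and S. Podder. A framework for
ruling out quantum speedups. arXiv:2603.29256 (2026).

\bibitem{Kashin} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth
functions, {\em Izv. Akad. Nauk SSSR Ser. Mat.} {\bf 41} (1977).

\bibitem{Littlestone} N. Littlestone. Learning quickly when irrelevant attributes abound: a new
linear-threshold algorithm, {\em Machine Learning} {\bf 2} (1988).

\bibitem{LQSYZ} C. Lu, M. Qin, F. Song, P. Yao and M. Zhao. Quantum pseudorandom scramblers,
{\em in} ``Proc. Theory of Cryptography Conf.'' (2024).

\bibitem{OD} R. O'Donnell. {\em Analysis of Boolean Functions.} Cambridge Univ. Press, 2014.

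\bibitem{Oliveira} R. I. Oliveira. On the convergence to equilibrium of Kac's random walk on
matrices, {\em Ann. Appl. Probab.} {\bf 19}(3) (2009).

\bibitem{SG} R. Servedio and S. Gortler. Quantum versus classical learnability.
quant-ph/0007036 (2000). Journal version: Equivalences and separations between quantum and
classical learnability, {\em SIAM J. Comput.} {\bf 33}(5) (2004).

\bibitem{SSW} A. Sherstov, A. Storozhenko and P. Wu. An optimal separation of randomized and
quantum query complexity, {\em in} ``Proc. 53rd ACM Symp. on Theory of Computing'' (2021).

\bibitem{Simon} D. Simon. On the power of quantum computation, {\em SIAM J. Comput.}
{\bf 26}(5) (1997).

\bibitem{Yao} A. C. Yao. Probabilistic computations: toward a unified measure of complexity,
{\em in} ``Proc. 18th IEEE Symp. on Found. of Comp. Sci.'' (1977).

\end{small}
\end{thebibliography}
\end{document}
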